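# A short proof of a Frank–Wolfe type theorem for Legendre quadratic functions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tran, Nguyen and Le proved that a quadratic function bounded from below on a nonempty closed convex subset of a Hilbert space attains its infimum under two conditions: its quadratic part is a Legendre form, and the set is asymptotically linear along the recession directions on which this form vanishes. We give a short proof that uses neither points of least norm nor regularized problems. It shows directly that the infimum over the feasible points with $\|x\|^2\le k$ is the same for all large integers $k$. The proof needs boundedness from below only along feasible half-lines, so it also gives an Eaves type criterion under the same two conditions.

*Keywords:* Quadratic program, Hilbert space, Legendre form, asymptotically linear set, Frank–Wolfe theorem

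## 1. Introduction

This note concerns the solvability of the problem

$$\begin{cases}\min\ f(x):=\frac12\langle Qx,x\rangle+\langle c,x\rangle\\ \text{s.t.}\quad x\in\Delta.\end{cases}\tag{QP}$$

Throughout, $\Delta$ is a nonempty closed convex subset of a real Hilbert space $H$, the operator $Q$ on $H$ is bounded, linear and self-adjoint, and $c\in H$. We write

$$q(x):=\langle Qx,x\rangle,\qquad K:=\{v\in0^+\Delta\mid q(v)=0\},$$

where $0^+\Delta$ is the recession cone of $\Delta$. The terminology is recalled in Section 2.

The subject goes back to a 1956 paper of Frank and Wolfe [1].

**Theorem 1.1** (Frank and Wolfe)

*If $H=\mathbb R^n$, $\Delta$ is a polyhedron and $f$ is bounded from below on $\Delta$, then (QP) has a solution.*

In 1971, Eaves [2] replaced boundedness from below by conditions on the recession directions. Finite-dimensional versions for asymptotically linear sets are due to Flores-Bazán and Cárcamo [3] and, for fractional programs, to Nghi [4]. For Legendre forms on Hilbert spaces, Bonnans and Shapiro [5] treated polyhedra, and Dong and Tam [6] treated convex quadratic constraints under an additional recession condition. In 2024, Tran, Nguyen and Le obtained the following result.

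**Theorem 1.2** (see [7, Theorem 3.1])

*If $q$ is a Legendre form, $\Delta$ is asymptotically linear with respect to $K$, and $f$ is bounded from below on $\Delta$, then (QP) has a solution.*

The shortest earlier arguments of this kind known to us have three stages. One solves a sequence of auxiliary problems, proves that their solutions are bounded, and shows that a cluster point is optimal. In [7], as in the finite-dimensional proof of Bertsekas and Tseng [8], the auxiliary solutions are points of least norm in sublevel sets. Blum and Oettli [9] and Baiocchi, Buttazzo, Gastaldi and Tomarelli [10] take minimizers of least norm over growing balls. Regularization is a third option; see [11], [12].

Our aim is to prove Theorem 1.2 without constructing such solutions. We borrow the growing balls from [9], [10], and the backward step along an asymptotic direction from [7], [8], [10]–[12]. The simplification comes from comparing consecutive balls of radii $\sqrt k$ and $\sqrt{k+1}$. The shell between them becomes arbitrarily thin, so a backward step of fixed length crosses it. We can therefore work with *arbitrary* points of the larger ball that improve on the smaller one.

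## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. We take two standard facts from [13]: every bounded sequence in $H$ has a weakly convergent subsequence, and every closed convex subset of $H$ is weakly closed. No other result from the literature is used.

**Definition 2.1** (see [5] or [14])

We call $q$ a *Legendre form* if it is weakly lower semicontinuous and if $x^k\rightharpoonup x$ together with $q(x^k)\to q(x)$ implies $x^k\to x$.

**Definition 2.2** (see [13])

The *recession cone* $0^+\Delta$ consists of all $v\in H$ such that $x+tv\in\Delta$ for all $x\in\Delta$ and $t\ge0$.

**Definition 2.3** (see [4] and [7, Definition 2.4])

The set $\Delta$ is *asymptotically linear with respect to $K$* if, whenever

$$x^k\in\Delta,\qquad\|x^k\|\to\infty,\qquad x^k/\|x^k\|\rightharpoonup v\in K,$$

there is $\delta>0$ such that, for each $t\in(0,\delta)$, one has $x^k-tv\in\Delta$ for all large $k$.

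For completeness, we include the usual Weierstrass argument.

**Lemma 2.1**

*If $q$ is weakly lower semicontinuous, then $f$ attains its infimum on every nonempty bounded closed convex set $C\subset H$.*

*Proof.* A minimizing sequence has a subsequence converging weakly to some $\bar x\in C$. Since $f$ is weakly lower semicontinuous, $f(\bar x)\le\inf_C f$. ∎

## 3. Main result

The following statement contains Theorem 1.2. The lower bound in its hypothesis may depend on the half-line.

**Theorem 3.1**

*Let $q$ be a Legendre form and let $\Delta$ be asymptotically linear with respect to $K$. If $f$ is bounded from below on each half-line $\{x+tv\mid t\ge0\}$ with $x\in\Delta$ and $v\in0^+\Delta$, then (QP) has a solution.*

*Proof.* Fix $a\in\Delta$. For integers $k\ge\|a\|^2$, put

$$\Delta_k:=\{x\in\Delta\mid\|x\|^2\le k\},\qquad m_k:=\inf_{\Delta_k}f.$$

The sequence $\{m_k\}$ is nonincreasing and tends to $\inf_\Delta f$. By Lemma 2.1, it suffices to show that it is eventually constant.

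Suppose it is not. Then, for infinitely many $k$, we can pick $x^k\in\Delta_{k+1}$ with $f(x^k)<m_k$. Such a point lies outside $\Delta_k$, so $\|x^k\|\to\infty$. Keeping the original indices, pass to a subsequence along which $v^k:=x^k/\|x^k\|\rightharpoonup v$. Dividing $f(x^k)<f(a)$ by $\|x^k\|^2$ and using weak lower semicontinuity, we get

$$q(v)\le\liminf q(v^k)\le\limsup q(v^k)\le0.\tag{1}$$

For $x\in\Delta$ and $t\ge0$, the points $(1-t/\|x^k\|)x+(t/\|x^k\|)x^k$ lie in $\Delta$ for large $k$ and converge weakly to $x+tv$. Thus $v\in0^+\Delta$, and by hypothesis

$$f(x+tv)=f(x)+t\langle Qx+c,v\rangle+\tfrac12t^2q(v)\tag{2}$$

is bounded from below for $t\ge0$. Since $q(v)\le0$, this forces

$$q(v)=0\qquad\text{and}\qquad\langle Qx+c,v\rangle\ge0\quad\text{for all }x\in\Delta.\tag{3}$$

Now (1) gives $q(v^k)\to q(v)$. By the Legendre property, $v^k\to v$, and so $\|v\|=1$.

As $v\in K$, there is a fixed $t>0$ such that $x^k-tv\in\Delta$ for all large $k$. Moreover, $\langle x^k,v\rangle=\|x^k\|\langle v^k,v\rangle\to+\infty$, so for large $k$,

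$$\|x^k-tv\|^2\le k+1-2t\langle x^k,v\rangle+t^2\le k.$$

Hence $x^k-tv\in\Delta_k$. Using (3) and the identity (2) with $-t$ in place of $t$, we obtain

$$m_k\le f(x^k-tv)\le f(x^k)<m_k,$$

a contradiction. ∎

**Remark 3.1**

The derivation of (1)–(3) is the usual recession argument, also found in [6], [7]. The saving is in the steps around it. The points $x^k$ come from the definition of an infimum alone. We need not show that the possibly nonconvex sublevel sets have points of least norm, or that a sequence of auxiliary solutions has an optimal cluster point. These two stages are replaced by a single application of Lemma 2.1 to one set $\Delta_k$. In exchange, we use the fact that the step $t$ in Definition 2.3 does not depend on $k$.

The proof never assumes that $\inf_\Delta f$ is finite. A criterion of the kind given in [2]–[4], [6] therefore needs no further compactness argument.

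**Corollary 3.1**

*Let $q$ be a Legendre form and let $\Delta$ be asymptotically linear with respect to $K$. Then (QP) has a solution if and only if both of the following hold:*

(i) *$q(v)\ge0$ for all $v\in0^+\Delta$;*

(ii) *$\langle Qx+c,v\rangle\ge0$ for all $x\in\Delta$ and $v\in K$.*

*Proof.* By the identity (2), conditions (i) and (ii) together are equivalent to the half-line hypothesis of Theorem 3.1. That hypothesis is clearly necessary for solvability, and the theorem shows that it is sufficient. ∎

We illustrate the criterion with an infinite-dimensional variant of [7, Example 3.1].

**Example 3.1**

Let $H=\ell^2$, with standard basis $e_1,e_2,\dots$, let $c\in\ell^2$, and put

$$Qx=(-x_1,0,x_3,x_4,\dots),\qquad\Delta=\{x\in\ell^2\mid |x_1|\le1,\ x_1^2\le x_2\}.$$

The form $q(x)=\|x\|^2-2x_1^2-x_2^2$ is a Legendre form, because it differs from $\|x\|^2$ by a weakly continuous function. We have $0^+\Delta=\{v\mid v_1=0,\ v_2\ge0\}$, and $q(v)=\sum_{i\ge3}v_i^2$ on this cone. Thus (i) holds and $K=\{se_2\mid s\ge0\}$.

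To check Definition 2.3, let $x^k\in\Delta$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\rightharpoonup se_2$. The case $s=0$ is trivial. If $s>0$, then $x^k_2\to+\infty$, and $x^k-tse_2\in\Delta$ for all $t\in(0,1)$ as soon as $x^k_2\ge1+s$.

Finally, $\langle Qx+c,e_2\rangle=c_2$. By Corollary 3.1, the problem has a solution exactly when $c_2\ge0$.

## 4. Conclusion

Comparing the infima over consecutive balls $\|x\|^2\le k$ gives a short proof of the existence theorem of [7], with no selection of points of least norm. When $q$ is a Legendre form and $\Delta$ is asymptotically linear with respect to $K$, the same proof shows that (QP) either has a solution or is unbounded from below along a feasible half-line.
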